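# The Optimal Cost of Multi-Agent Persistent Monitoring in Large Two-Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two-dimensional persistent monitoring problem of Lin and Cassandras when the mission space is much larger than the area the agents sense at one time. We prove that the optimal long-run uncertainty, taken over all admissible trajectories, has a limit determined by one concave function that depends only on the sensing model. We bound this limit from below in closed form and show that parallel straight lanes come within a constant factor of the bound at every load below capacity. For the linear decay sensing model the factor is at most 2, and at most 1.21 for a uniform field at loads up to 95%. In particular, the optimal cost stays bounded as the load approaches capacity. For sensing models with a positive Fourier transform we solve this full-load limit exactly. The optimal mean uncertainty is the service rate times the integral of the detection probability along a ray. It is attained by straight lanes scheduled by a greedy algorithm that runs backward in time.

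## I. Introduction

Teams of mobile agents are used for surveillance, cleaning and environmental sampling in regions too large to be covered from fixed positions. In *persistent monitoring*, uncertainty accumulates at every point and is reduced only near an agent, so every point must be revisited indefinitely. The aim is to find trajectories that keep the average uncertainty small.

In one dimension, Cassandras, Lin and Ding [2] reduced this problem to a choice of switching points and waiting times. In two dimensions (2D), Lin and Cassandras [1] found no such representation. They compared a line segment with a thin ellipse and then optimized numerically over ellipses. Other work optimizes speeds along given paths [3], or parametric policies for finitely many targets [4], [5]. None of these works determines the optimal cost of the 2D problem, or how far a given family of trajectories is from it.

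The closest result is due to Enright and Frazzoli [6]. For a small disk sensor that detects targets instantly, they proved that it is optimal to sweep each region at a frequency proportional to the square root of its arrival rate. In the model of [1], this is the limit of zero load. At a positive load, one pass need not clear a point, and the amount it removes depends on the agent's distance, speed and curvature.

In this paper, we treat all loads $\rho<1$ in large mission spaces and compare against all admissible trajectories. There are three results.

1. The optimal cost converges to a limit given by a formula with one scalar multiplier. It is approached by trajectories built from finitely many local patterns that do not depend on the size of the space or of the team (Theorem III.1).
2. Explicit straight-lane trajectories are within a constant factor of a closed-form lower bound, uniformly in the load (Theorem V.3). For the sensing model used as the example in [1], the factor is at most 2 (Proposition VII.1).
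3. If the detection probability $p$ has a positive Fourier transform, the optimal cost tends to exactly $B\int_0^r p(u)\,du$ as $\rho\uparrow1$, where $B$ is the service rate and $r$ the sensing range. Straight lanes attain this value (Theorem VI.1).

Bounded cost at full load contrasts with dynamic vehicle routing with random arrivals, where delay grows at least like $(1-\rho)^{-1}$ even if service can be given at a distance [7], [8].

Several ideas used below have precedents. The limit theorem uses cutting and patching in the style of Beardwood, Halton and Hammersley [9], and time sharing between regions as in [6]. Lemma IV.1 is an inequality of Kneser–Poulsen type [10], [11], for which we give a direct proof. The rotating schedule of Section V uses the classical Fourier solution of a difference equation over an irrational rotation; see [12] for related results on planar linear flows. The greedy rule of Section VI, and its energy estimate, are standard for positive definite kernels [13], and similar dynamics occur in inhibitory neural networks [14]. What is new there is the time reversal that turns the rule into a monitoring schedule, and the proof that no trajectory does better.

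Section II formulates the problem and Section III proves the limit theorem. Section IV derives the lower bound, and Section V constructs lanes that match it up to a constant. Section VI solves the full-load limit. Section VII evaluates the constants for linear decay, and Section VIII concludes.

## II. Persistent Monitoring Problem Formulation

There are $N$ agents with positions $s_n(t)$ in a rectangle $\Omega\subset\mathbb R^2$, each moving at speed at most 1. Agent $n$ detects an event at $x$ with probability $p(|x-s_n|)$, which we abbreviate to $p(x-s_n)$.

**Assumption 1:** $p:[0,\infty)\to[0,1]$ is continuous and nonincreasing, and $p(d)>0$ exactly when $d<r$.

The joint detection probability $P(x,t)=1-\prod_n[1-p(x-s_n(t))]$ satisfies

$$\max_n p(x-s_n(t))\le P(x,t)\le\sum_n p(x-s_n(t)).\tag{1}$$

As in [1, Sec. IV], every point $x\in\Omega$ carries an uncertainty $R(x,t)\ge0$. It obeys $\dot R=A(x)-BP$, except that $\dot R=0$ when $R=0$ and $A\le BP$. We measure length and time in units of $r$ and uncertainty in units of $Br$, so that $r=B=1$. Then

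$$R(x,t)=\max\Big\{R(x,0)+\int_0^t(A-P),\ \max_{0\le u\le t}\int_u^t(A-P)\Big\}.\tag{2}$$

The initial positions and the bounded initial field $R(\cdot,0)$ are arbitrary. The objective is the long-run average of the cost in [1], per unit area:

$$J(\mathbf s)=\limsup_{T\to\infty}\frac1{T|\Omega|}\int_0^T\!\!\int_\Omega R(x,t)\,dx\,dt,\qquad J^*=\inf_{\mathbf s}J(\mathbf s).$$

**Assumption 2:** $\Omega=L\Omega_1$, where $\Omega_1$ is a fixed rectangle of unit area, and
$$A(x)=\frac N{L^2}\,a(x/L)$$
for a fixed continuous function $a>0$ on $\Omega_1$. We let $L\to\infty$, with $N=N(L)\ge1$ arbitrary subject to $N/L^2\to0$.

Both assumptions are in force throughout. One agent removes total uncertainty at rate at most $I=\int_{\mathbb R^2}p$. The *load* is therefore

$$\rho=\frac{1}{NI}\int_\Omega A=\frac1I\int_{\Omega_1}a.$$

If $\rho>1$, then $J^*=\infty$. We take $\rho<1$.

The *dose* that a path $\gamma$ delivers to $x$ is $\int p(x-\gamma(t))\,dt$. A straight pass at full speed and lateral distance $y$ delivers

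$$q(y)=\int_{\mathbb R}p\big(\sqrt{y^2+t^2}\big)\,dt .$$

The function $q$ is even, continuous, nonincreasing in $|y|$, and positive exactly on $(-1,1)$. Let $\tilde q$ be the 2-periodic function that equals $q$ on $[-1,1]$. Its mean is $\bar q=I/2$.

**Remark 1.** An ellipse inside $\Omega$ has length $O(L)$, so an agent confined to it senses an area $O(L)$. If $N=o(L)$, assigning one ellipse to each agent therefore gives $J=\infty$ for large $L$, at every load. The comparison in [1, Prop. IV.1] concerns only the region that one agent already covers.

## III. Optimal Control Solution in Large Mission Spaces

We first define a local problem in which $L$, $N$ and $a$ do not appear. A *pattern* consists of a square $Q=[0,\ell]^2$ with $\ell\ge4$, a number $h>0$, and closed paths $\gamma_1,\dots,\gamma_K$ in the plane that start at the origin and have speed at most 1. Let $t_k$ and $D_k(x)$ be the duration and dose of $\gamma_k$. We require that the recursion

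$$X_0=0,\qquad X_k=(X_{k-1}+h-D_k)_+\tag{3}$$

end with $X_K=0$ on $Q$. Here $h$ represents the growth of uncertainty between consecutive visits to $Q$. The *cost* and *effort* of the pattern are

$$c=\frac h2+\frac1{K\ell^2}\sum_{k=0}^{K-1}\int_QX_k\,dx,\qquad e=\frac1{Kh\ell^2}\sum_{k=1}^K(t_k+\ell).$$

Thus $e$ is the agent time spent per unit of uncertainty removed, including a time $\ell$ to reach the next square. Since $\sum_k D_k\ge Kh$ on $Q$, every pattern has $e\ge1/I$.

A *sweep with offset* $y$ runs at full speed along each line $x_2\in y+2\mathbb Z$ that passes within distance 1 of $Q$, continuing one unit beyond both sides of $Q$. We join these lanes into a closed path from the origin of duration $\ell^2/2+O(\ell)$. Its dose on $Q$ is at least $\tilde q(x_2-y)$. In a *lane pattern*, each $\gamma_k$ is a concatenation of zero or more sweeps.

Lane patterns can have effort arbitrarily close to $1/I$. Indeed, $n$ sweeps with equally spaced offsets deliver at least $n(\bar q-o(1))$ everywhere. Take this number as $h$, take $K=1$, and let $n$ and $\ell$ grow.

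Define, with the infimum over all patterns,

$$\Lambda(\zeta)=\inf\,(c+\zeta e),\qquad V(a)=\sup_{\zeta\ge0}\Big[\int_{\Omega_1}\Lambda(\zeta a(x))\,dx-\zeta\Big].\tag{4}$$

The function $\Lambda$ depends only on $p$. It is finite and concave, hence continuous on $(0,\infty)$. Define $\Lambda_\parallel$ and $V_\parallel$ in the same way using only lane patterns. Finally, a *design* is a finite partition of $\Omega_1$ into rectangles, with one pattern assigned to each.

We will use the following comparison twice. Suppose $Z(t)\ge0$ grows at rate at most $h/\tau$ and satisfies $Z(k\tau)\ge Z((k-1)\tau)+h-D_k$. Induction gives $X_k\le Z(k\tau)$. Moreover, $Z(k\tau)$ exceeds the average of $Z$ over the preceding interval of length $\tau$ by at most $h/2$. Hence

$$X_k\le Z(k\tau),\qquad \frac h2+\frac1K\sum_{k=0}^{K-1}X_k\le h+\frac1{K\tau}\int_0^{K\tau}Z\,dt.\tag{5}$$

**Theorem III.1.** *For every $\rho<1$,*
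$$\lim_{L\to\infty}J^*=V(a)<\infty .$$
*For each $\varepsilon>0$, a single design, independent of $L$ and $N$, yields trajectories with $\limsup_L J\le V(a)+\varepsilon$. Designs made of lane patterns achieve $V_\parallel(a)+\varepsilon$.*

**Proof.** *Step 1: lower bound.* We cut arbitrary trajectories into patterns. Fix $\zeta\ge0$, $\ell\ge4$ and $0<\delta\le1/\max a$, and let $J(\mathbf s)<\infty$. Divide time into $K$ steps of length $\tau=\delta L^2/N$. Let $Q_i$ be the squares of a grid of side $\ell$ that lie in $\Omega$. Put $a_i=\min_{x\in Q_i}a(x/L)$ and $h_i=\delta a_i\le1$. Let $R_i\le R$ be the solution of (2) on $Q_i$ with zero initial value and constant growth rate $h_i/\tau$.

Consider the maximal arcs that the agents trace in the interior of $Q_i$ during step $k$. Discard those that stay within distance 1 of $\partial Q_i$. Finitely many arcs remain, and they account for the entire dose at points of $Q_i$ at distance at least 2 from $\partial Q_i$.

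We join these arcs into one closed path. Connect each endpoint that lies in the interior to $\partial Q_i$ by a shortest segment. Add $\partial Q_i$, and add a second copy of every other boundary arc between consecutive endpoints. The resulting connected multigraph has even degrees, so it has an Euler tour from the corner of $Q_i$. We traverse the original arcs at their original speeds; reversing an arc does not change its dose. Finally, we append a tour of duration $O(\ell)$ that waits at the points of a $\frac12$-net and delivers dose at least 1 to all points within distance 2 of $\partial Q_i$.

Call the resulting path $\gamma_{i,k}$. Let $T_{i,k}$ be the total agent time in the interior of $Q_i$ during step $k$, and let $n_{i,k}$ be the number of agents there at time $k\tau$. With a constant $C$ depending only on $p$, the duration of $\gamma_{i,k}$ satisfies

$$t_{i,k}+\ell\le T_{i,k}+C\ell\,(1+n_{i,k-1}+n_{i,k}).$$

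In the recursion (3) for these paths, $X_k=0$ within distance 2 of $\partial Q_i$. Elsewhere, (1) shows that (5) applies with $Z=R_i(x,\cdot)$.

We must still make $X_K$ vanish. By (2) and the continuity of $p$, the functions $R_i(\cdot,t)/t$ are equicontinuous. Suppose $\max R_i(\cdot,t)\ge\varepsilon t$ for arbitrarily large $t$. At those times $R_i\ge\varepsilon t/2$ on a set whose area is bounded below. Since $R_i$ grows at a bounded rate, $\int_0^t\int R_i$ is then at least a constant times $t^2$, contradicting $J(\mathbf s)<\infty$. Thus $\max X_K=o(K)$, and appending a tour of duration $o(K)$ to $\gamma_{i,K}$ produces a pattern.

Let $c_i,e_i$ be its cost and effort. We have $\sum_iT_{i,k}\le N\tau=\delta L^2$ and $\sum_in_{i,k}\le N$. Therefore, as $K\to\infty$,

$$\sum_i\frac{\ell^2}{L^2}c_i\le J(\mathbf s)+\delta\max a+o(1),\qquad 
\sum_i\frac{\ell^2}{L^2}a_ie_i\le1+\frac C{\delta\ell}+\frac{2C\ell N}{\delta L^2}+o(1).$$

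Use $c_i+\zeta a_ie_i\ge\Lambda(\zeta a_i)$ and take the infimum over $\mathbf s$. Letting $L\to\infty$, then $\ell\to\infty$, then $\delta\to0$ gives $\liminf J^*\ge\int\Lambda(\zeta a)-\zeta$. Hence $\liminf J^*\ge V(a)$.

*Step 2: executing a design.* Consider a design with rectangles $U_j$ and patterns of cost $c_j$ and effort $e_j$. Put

$$a_j=\max_{U_j}a,\qquad \bar c=\sum_j|U_j|c_j,\qquad \bar e=\sum_j|U_j|a_je_j.$$

We show that if $\bar e<1$, the design can be executed with $\limsup J\le\bar c$. Choose $\sigma>1$ with $\sigma^2\bar e<1$, and set $\theta_j=\sigma^2|U_j|a_je_j$, so that $\sum_j\theta_j<1$. Paths may be allowed to leave $\Omega$, because projection onto $\Omega$ increases neither speeds nor distances to points of $\Omega$.

First let one agent serve a rectangle $W\subset LU_j$ whose sides both tend to infinity. Write $\ell,h,\gamma_1,\dots,\gamma_K$ for the pattern of $U_j$. Cover $W$ by an array of $(1+o(1))|W|/\ell^2$ translates of $Q$, numbered so that consecutive squares are adjacent. In round $k$, the agent visits the squares in order and executes $\gamma_{k+i}$ in square $i$, with indices modulo $K$.

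Any $K$ consecutive squares take time exactly $Kh\ell^2e_j$. Hence square $i$ is served at time $ih\ell^2e_j+O(1)$ within every round. A round, including the return trip, takes $(1+o(1))he_j|W|$. We add waiting so that it takes exactly $\sigma he_j|W|$.

Suppose the agent devotes a fraction $f$ of its time to this task, where

$$f>\sigma a_je_jN|W|/L^2.\tag{6}$$

Rounds then recur with period $\tau=\sigma he_j|W|/f$, and $A\tau<h$ on $W$. Suppose also that the $k$th visit to square $i$ lies in $[b_i+k\tau-\Delta,\ b_i+k\tau]$ for some constants $b_i$ and some $\Delta=o(\tau)$.

On square $i$, let $Y(x,t)$ be the periodic function that grows at rate $h/\tau$ and drops to $X_{k+i}(x)$ at time $b_i+k\tau$. Each drop is at most the corresponding dose. Every dose with $b_i+k\tau\in(u+\Delta,t]$ is delivered within $[u,t]$. By (1),

$$\int_u^t(A-P)\le Y(x,t)+h\Delta/\tau .$$

Since $A\tau<h$, the first term in (2) tends uniformly to $-\infty$. Thus eventually $R\le Y+h\Delta/\tau$, and the mean uncertainty on $W$ is at most $c_j+o(1)$.

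By passing to subsequences, it suffices to arrange these conditions in two cases.

*Case 1: $N\to\infty$.* Divide each side of $LU_j$ into $\lceil\sqrt{\theta_jN}\rceil$ equal parts, and give each resulting rectangle its own agent. For large $N$ this uses at most $N$ agents. The sides tend to infinity because $N/L^2\to0$. Condition (6) holds with $f=1$, and $\Delta=O(1)$.

*Case 2: $N$ is constant.* Divide each $LU_j$ into $N$ congruent rectangles and give every agent one of them. In each time frame of length $L^{3/2}$, the agent spends $\theta_jL^{3/2}$ on its task in $LU_j$, resuming where it stopped. The rest of the frame suffices for the transfers, which take time $O(L)$. Condition (6) holds with $f=\theta_j$. Here $\Delta=O(L^{3/2})$, while $\tau$ is of order $L^2$.

*Step 3: choosing a design.* Let $\mathcal S$ be the set of pairs that dominate, componentwise, the pair $(\bar c,\bar e)$ of some design. This set is convex: given two designs, pass to a common refinement and split every rectangle between them in the same proportion. Since $\rho<1$ and there are patterns with effort close to $1/I$, some design has $\bar e<1$. Let $c^*<\infty$ be the infimum of $\bar c$ over such designs.

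Separate $\mathcal S$ from the open quadrant $\{\bar c<c^*,\ \bar e<1\}$. The coefficient of $\bar c$ in the separating functional cannot vanish, because $\mathcal S$ meets $\{\bar e<1\}$. Hence there is $\zeta\ge0$ with $\bar c+\zeta\bar e\ge c^*+\zeta$ on $\mathcal S$. Taking fine partitions and nearly optimal patterns gives
$$c^*\le\int\Lambda(\zeta a)-\zeta\le V(a).$$
Together with Steps 1 and 2, this yields $V(a)\le\liminf J^*\le\limsup J^*\le c^*\le V(a)$. Steps 2 and 3 apply without change to lane patterns. ∎

The theorem gives a parametric representation of near-optimal trajectories in 2D. Different parts of the mission space interact only through $\zeta$, which acts as a price for agent time. The next three sections evaluate $V$.

## IV. Linear vs Arbitrary Agent Trajectories

A visit can remove no more uncertainty than it finds. We therefore compare paths after capping their dose. Put

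$$M(b)=\int_{\mathbb R}\min(q(y),b)\,dy,\qquad F(\lambda)=\int_0^\lambda M(b)\,db.$$

A straight path at full speed delivers dose capped at $b$ at rate $M(b)$. The next lemma shows that turning or slowing down cannot improve this rate.

**Lemma IV.1.** *Let $D$ be the dose of a path of duration $T$ and speed at most 1. For every $b>0$,*
$$\int_{\mathbb R^2}\min(D,b)\,dx\le(T+2)M(b).$$

**Proof.** If $b\ge q(0)$, then $M(b)=I$ and $\int D=TI$. Otherwise choose $y\in(0,1)$ with $q(y)=b$. Define

$$g(d)=\frac{d\,p(d)}{\sqrt{d^2-y^2}}\mathbf 1_{\{d>y\}},\qquad G(d)=\int_d^\infty g,\qquad \Phi(d,v)=\mathbf 1_{\{d>y\}}\max\{p(d),\,g(d)|v|\}.$$

Then $G(d)=q(y)/2=b/2$ for $d\le y$. Fix $x$, and let $d(t)$ be its distance from the agent. We claim that

$$\min(D(x),b)\le\int_0^T\Phi(d,\dot d)\,dt+G(d(0))+G(d(T)).\tag{7}$$

If $d(t)>y$ throughout, the integral is at least $D(x)$. Otherwise $G(d(t))$ reaches $b/2$. The integral is then at least $\int g(d)|\dot d|\,dt\ge b-G(d(0))-G(d(T))$. This proves (7).

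Now integrate (7) over $x$. At a fixed time, place the agent at the origin with its velocity along the $x_1$ axis. Then $|\dot d|\le|x_1|/|x|$, so it suffices to integrate $\Phi(|x|,x_1/|x|)$. On a horizontal line with $|x_2|>y$, the maximum in $\Phi$ is the first term, and the line integral is $q(x_2)$. On a line with $|x_2|<y$, it is the second term, and the line integral is $2G(y)=b$. The total is $M(b)$.

The same calculation gives $4\int_0^1u\,g(u)\,du=\int g(|x|)\,|x_1|/|x|\,dx\le M(b)$. The two endpoint terms therefore contribute $2\pi\int_0^1u^2g(u)\,du\le\frac\pi2M(b)$. ∎

**Proposition IV.2.** *We have $\Lambda\ge F^{-1}$. Consequently,*
$$V(a)\ge V_0(a):=\sup_{\zeta\ge0}\Big[\int_{\Omega_1}F^{-1}(\zeta a(x))\,dx-\zeta\Big].$$

**Proof.** In any pattern, step $k$ removes $z_k=X_{k-1}+h-X_k\in[0,D_k]$, and $\sum_kz_k=Kh$. Since $X_0=X_K$,

$$h\sum_{k=0}^{K-1}\Big(X_k+\frac h2\Big)=\frac12\sum_{k=1}^K\big[(X_k+z_k)^2-X_k^2\big]\ge\frac12\sum_{k=1}^Kz_k^2 .$$

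For $z,\lambda\ge0$ we have $z^2/2\ge\lambda z-\int_0^\lambda\min(z,b)\,db$. The right-hand side above is thus at least
$$\lambda Kh-\sum_k\int_0^\lambda\min(D_k,b)\,db.$$
Integrate over $Q$, apply Lemma IV.1, and divide by $Kh\ell^2$. This gives $c\ge\lambda-eF(\lambda)$, that is, $\Lambda(F(\lambda))\ge\lambda$. ∎

The bound has a water-filling form. For $0<m\le\bar q$, choose the level $\lambda$ so that $M(\lambda)=2m$, and put

$$\psi(m)=\frac{\int\min(q,\lambda)^2\,dy}{2\int\min(q,\lambda)\,dy}=\frac{m^2+v^2}{2m},\tag{8}$$

where $v^2$ is the variance of $\min(\tilde q,\lambda)$ over a period. Since $F(\lambda)=\lambda M(\lambda)-\frac12\int\min(q,\lambda)^2$, for $\zeta>0$ we have

$$F^{-1}(\zeta)=\psi(m)+\frac\zeta{2m},\qquad\text{where }2m=M(F^{-1}(\zeta)).\tag{9}$$

For a uniform field $a\equiv2m$, it follows that $V_0=\sup_\lambda[\lambda-F(\lambda)/(2m)]=\psi(m)$.

## V. Near-Optimal Linear Trajectories

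### A. Lane Schedules

Choosing a lane pattern is a one-dimensional scheduling problem. A *schedule* is a list of $n$ sweeps with times in $(0,T]$ and offsets $y_j\in\mathbb R/2\mathbb Z$. Its state $Y(y,t)$ starts at zero, grows at unit rate, and is replaced by $(Y-\tilde q(y-y_j))_+$ at sweep $j$. Let $\bar Y$ be its average over $y$ and $t$. We call a pair $(c,e)$ *attainable* if $\Lambda_\parallel(\zeta)\le c+\zeta e$ for all $\zeta\ge0$.

**Lemma V.1.** *If $Y(\cdot,T)=0$, then $(\bar Y,\,n/(2T))$ is attainable.*

**Proof.** Take $h=T/K$ and an even integer $\ell$. Let $\gamma_k$ consist of the sweeps scheduled in $((k-1)h,kh]$. By (5) with $\tau=h$ and $Z=Y(x_2,\cdot)$, this is a pattern with $c\le\bar Y+h$. Its effort tends to $n/(2T)$ as $\ell\to\infty$. Now let $K\to\infty$. ∎

Let $\hat p(\xi)=\int_{\mathbb R^2}p(x)\cos(\xi x_1)\,dx$ be the Fourier transform of $p$ at frequencies of length $\xi$, and put $\hat q_k=\hat p(\pi k)$. The function $p$ is a finite-mass mixture of indicators of disks of radius $u\le1$. Their transforms $2\pi uJ_1(u\xi)/\xi$ are uniformly $O(\xi^{-3/2})$. Hence $\hat q_k=O(k^{-3/2})$ and

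$$\tilde q(y)=\bar q+\sum_{k\ge1}\hat q_k\cos\pi ky.\tag{10}$$

Set
$$\alpha=\sqrt2-1,\qquad d_k=2|\sin\pi k\alpha|,\qquad \Gamma=\sum_{k\ge1}|\hat q_k|/d_k .$$
The distance from $k\alpha$ to the integers is at least $1/(3k)$. The points $0,\alpha,\dots,n\alpha$ are therefore at least $1/(3n)$ apart modulo 1. Since $2|\sin\pi x|\ge4|x|$ for $|x|\le\frac12$,

$$\sum_{k\le n}\frac1{d_k}\le\frac{3n}2(1+\log n),\qquad\sum_{k\le n}\frac1{d_k^2}\le\frac{3\pi^2n^2}{16}.\tag{11}$$

Summing over dyadic blocks with the first bound shows that $\Gamma<\infty$.

**Lemma V.2.** *Let $\mu=\min_y[\tilde q(y)+\tilde q(y-1)]>0$.*

*(i) For $0<m\le\mu/2$, the pair $(c,1/(2m))$ is attainable with*
$$c=\frac m2+\frac12\int_{-1}^1(m-q)_+\,dy\ \le\ \frac{1+\sqrt2}2\,\psi(m).$$

*(ii) For $0<m\le\bar q$, the pair $(c,1/(2m))$ is attainable with*
$$c=\frac m2\Big(1+\frac{2\Gamma}{\bar q}\Big).$$

**Proof.** In both cases sweep $k$ occurs at time $km$. Write $Y_k(y)$ for the state just after it. The average state before the next sweep is $Y_k+m/2$. We will see that $Y_k$ is bounded uniformly in $k$. A bounded number of final sweeps with offsets 0 and 1 then clears the state, and Lemma V.1 applies with $n\to\infty$.

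*(i) Alternating offsets.* Take $y_k=k$. Any two consecutive doses total at least $2m$. A point left uncleared by one sweep is therefore cleared by the next, and by induction $Y_k=(m-\tilde q(y-k))_+$. This gives the stated $c$.

The level in (8) satisfies $\lambda\ge m$, and $\min(\tilde q,\lambda)$ has mean $m$. So the mean of $(m-\tilde q)_+$ is half the mean of $|\min(\tilde q,\lambda)-m|$, and is at most $v/2$. Thus
$$\frac c{\psi(m)}\le\frac{m^2+mv}{m^2+v^2}\le\frac{1+\sqrt2}2 .$$

*(ii) Rotating offsets.* Take $y_k=2k\alpha$, and define
$$\Psi(y)=\operatorname{Re}\sum_{k\ge1}\frac{\hat q_k\exp(i\pi ky)}{\exp(2\pi ik\alpha)-1}.$$
This function has mean zero, satisfies $|\Psi|\le\Gamma$, and obeys $\Psi(y+2\alpha)-\Psi(y)=\tilde q(y)-\bar q$. Since $m-\tilde q\le(m/\bar q)(\bar q-\tilde q)$, induction gives
$$Y_k(y)\le\frac m{\bar q}\big[\Psi(y-2k\alpha)+\Gamma\big].$$
The mean of $Y_k$ is therefore at most $m\Gamma/\bar q$. ∎

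### B. Performance Guarantee

**Theorem V.3.** *There is a constant $C_p\le1+2\Gamma/\bar q$ such that, for every profile $a$ with $\rho<1$,*
$$V_0(a)\le V(a)\le V_\parallel(a)\le C_pV_0(a).$$
*Moreover, $V_\parallel(a)\le\bar q/2+\Gamma$ at all such loads.*

**Proof.** Suppose a constant $C$ has the following property:

$$\big(C\psi(m),\,1/(2m)\big)\text{ is attainable for every }m\in(0,\bar q].\tag{12}$$

Then (9) gives $\Lambda_\parallel(C\zeta)\le CF^{-1}(\zeta)$. Replacing $\zeta$ by $C\zeta$ in (4) yields $V_\parallel\le CV_0$. Since $\psi(m)\ge m/2$, Lemma V.2(ii) establishes (12) with $C=1+2\Gamma/\bar q$.

If $(c,1/I)$ is attainable, then (4) gives

$$V_\parallel(a)\le\sup_{\zeta\ge0}[c-\zeta(1-\rho)]=c.\tag{13}$$

Lemma V.2(ii) with $m=\bar q$ now gives the last claim. ∎

**Remark 2.** The bounds meet at light load. Since $F(\lambda)\le\lambda^2$, we have $V_0(\varepsilon a)\ge\frac\varepsilon4(\int\sqrt a)^2$. In Lemma V.2(i), $c=m/2+o(m)$. Using it in (4) with $m(x)=\frac\varepsilon2\sqrt{a(x)}\int\sqrt a$ gives $V_\parallel(\varepsilon a)\le\frac\varepsilon4(\int\sqrt a)^2+o(\varepsilon)$. This recovers the square-root law of [6].

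## VI. Reverse Greedy Algorithm for Global Optimality at Full Load

We now determine the optimum exactly at the other end of the load range. Put

$$\kappa=\int_0^1p(u)\,du=\frac{q(0)}2.$$

In the original units this is $B\int_0^rp(u)\,du$.

**Theorem VI.1.** *Suppose $\hat p(\xi)>0$ for all $\xi$. Let $a_1>0$ be any continuous profile with $\int a_1=I$. Then $V(\rho a_1)\le V_\parallel(\rho a_1)\le\kappa$ for all $\rho<1$, and*
$$\lim_{\rho\uparrow1}V(\rho a_1)=\lim_{\rho\uparrow1}V_\parallel(\rho a_1)=\kappa .$$

The value has a simple explanation. An agent delivers dose at least $\kappa$ to its current position before it can move out of range. At full load no dose may be wasted, so the uncertainty under the agent must be at least $\kappa$. An energy identity will show that the uncertainty under the agents is, on average, no greater than the mean over $\Omega$.

For equality, each sweep must leave exactly zero uncertainty on its center line while wasting nothing elsewhere. This is easy to arrange by constructing the schedule from its end.

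**Algorithm 1: Reverse greedy lane schedule.**

1. Set $Z_0=0$ on $\mathbb R/2\mathbb Z$.
2. For $j=1,\dots,n$, let $y_j$ minimize $Z_{j-1}$. Set $u_j=Z_{j-1}(y_j)$ and $Z_j=Z_{j-1}+\tilde q(\cdot-y_j)$.
3. Set $T=u_{n+1}=\min Z_n$.
4. Schedule a sweep with offset $y_j$ at time $T-u_j$, for $j\le n$, omitting any at time 0.

**Proof of Theorem VI.1.** *Step 1: upper bound.* We have $0=u_1\le u_2\le\dots\le u_{n+1}=T$. For $0\le t\le T$, define

$$\tilde Y(y,t)=\sum_{j:\,u_j<T-t}\tilde q(y-y_j)-(T-t).$$

If the sum has $i$ terms, it equals $Z_i(y)$, and $T-t\le u_{i+1}=\min Z_i$. Hence $\tilde Y\ge0$. The function $\tilde Y$ grows at unit rate, drops by the full dose at each sweep, and vanishes at $t=T$. The state of the schedule therefore satisfies $Y\le\tilde Y$ and $Y(\cdot,T)=0$.

By (10) and $\hat q_k\ge0$,
$$2n\kappa+2\sum_{j=1}^nu_j=\sum_{i,j=1}^n\tilde q(y_i-y_j)\ge n^2\bar q .$$
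It follows that
$$0\le\int_0^T\frac12\int_0^2\tilde Y\,dy\,dt=\bar q\sum_{j=1}^n(T-u_j)-\frac{T^2}2\le n\bar q\kappa-\frac{(n\bar q-T)^2}2 .$$
Thus $T=n\bar q+O(\sqrt n)$ and $\bar Y\le n\bar q\kappa/T$. Letting $n\to\infty$ in Lemma V.1 shows that $(\kappa,1/I)$ is attainable. By (13), $V_\parallel\le\kappa$.

*Step 2: reduction to a uniform field.* Every pattern has $e\ge1/I$, so $\Lambda_1(\zeta)=\Lambda(\zeta)-\zeta/I$ is nondecreasing. By (4),
$$V(\rho a_1)=\sup_{\zeta\ge0}\Big[\int\Lambda_1(\zeta\rho a_1)-\zeta(1-\rho)\Big].$$
Since $\min a_1>0$, this tends to $\sup\Lambda_1$ as $\rho\uparrow1$. The limit does not depend on $a_1$, so we may assume that $A=\rho IN/L^2$ is constant.

As $\kappa\le1$, it suffices to consider trajectories with $J(\mathbf s)\le2$. Extend $R$ by zero outside $\Omega$, and define the rate of wasted dose on $\mathbb R^2$:

$$w=\dot R-A\mathbf 1_\Omega+\sum_np(x-s_n)\ \ge\ \sum_np(x-s_n)-P\ \ge\ 0 .$$

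Because $\dot R\le A$, we have $R(x,T)^2\le R(x,0)^2+2A\int_0^TR\,dt$. Hence $\int R(x,T)\,dx=O(\sqrt T)$, and

$$\int_0^T\!\!\int w\,dx\,dt=(1-\rho)INT+o(T).\tag{14}$$

*Step 3: the uncertainty near the agents is at most the mean.* Fix $\delta\in(0,1)$. Choose an even Schwartz function $\varphi\ge0$ with $\int\varphi=1$ and $\int_{|x|\le\delta}\varphi\ge1-\delta$, whose Fourier transform has compact support. A normalized dilate of the square of a real, even, band-limited Schwartz function will do. The transform of $p$ is smooth and positive, so dividing by it produces a real even Schwartz function $\chi$ with

$$\chi*p=\varphi,\qquad\int\chi=1/I.$$

In particular, $\eta_L:=L^{-2}\int_\Omega|I\,\chi*\mathbf 1_\Omega-1|\,dx\to0$ as $L\to\infty$.

We next truncate $R$. Fix $H_1>1$, and let $\nu(H)$ be the fraction of $\Omega\times[0,T]$ on which $R>H$. For large $T$, we have $\int_0^\infty\nu(H)\,dH\le3$. So some $H\in[1,H_1]$ satisfies $H\nu(H)\le3/\log H_1$. Put $R_H=\min(R,H)$. The function $(R-H)_+$ increases at rate at most $A$, and its total decrease is at most its total increase plus its initial value. Thus

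$$\int_0^T\!\!\int|\partial_t(R-H)_+|\,dx\,dt\le2INT\,\nu(H)+O(1).\tag{15}$$

The energy $E(t)=\frac12\int R_H\,(\chi*R_H)\,dx$ is bounded independently of $t$ and $T$. For almost every $t$,

$$\dot E=A\int R_H\,(\chi*\mathbf 1_\Omega)-\sum_n(\varphi*R_H)(s_n)+\int(\chi*R_H)\big(w-\partial_t(R-H)_+\big).$$

Integrate over $[0,T]$ and divide by $NT$. Using $|\chi*R_H|\le H\|\chi\|_1$, (14) and (15), we obtain

$$\frac1{NT}\sum_n\int_0^T(\varphi*R_H)(s_n)\,dt\le J(\mathbf s)+H_1\eta_L+I\|\chi\|_1\Big[H_1(1-\rho)+\frac6{\log H_1}\Big]+o(1).\tag{16}$$

*Step 4: the uncertainty near the agents is at least $\kappa$.* Define

$$\beta_n(t)=\int_0^1p\big(s_n(t+u)-s_n(t)\big)\,du,\qquad \bar w(x,t)=\int_t^{t+1}w(x,u)\,du .$$

The speed limit gives $\kappa\le\beta_n\le1$. Since $R(x,t+1)\ge0$, the definition of $w$ implies
$$R(x,t)\ge\int_0^1p(x-s_n(t+u))\,du-A-\bar w(x,t).$$
Let $\omega$ be the modulus of continuity of $p$. Using $H\ge1$ and $R_H\ge0$, we get, whenever $|x-s_n(t)|\le\delta$,

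$$R_H(x,t)\ge\beta_n(t)-\omega(\delta)-A-\min(\bar w,1).\tag{17}$$

Several agents may be close to the same point. Suppose $j\ge1$ agents are within distance $\delta$ of $x$. Write $p_n=p(x-s_n)$, and label one of these nearby agents as agent 1. Then
$$w\ge\sum_np_n-P\ge p_1\sum_{n\ge2}p_n\ge(j-1)\,p(\delta)^2 .$$
Hence $j\min(\bar w,1)\le\bar w+w/p(\delta)^2$. Integrating (17) against $\varphi(x-s_n)$ over $|x-s_n|\le\delta$ and summing over $n$ gives

$$\sum_n(\varphi*R_H)(s_n)\ge\sum_n\big[\beta_n-\delta-\omega(\delta)-A\big]-\|\varphi\|_\infty\int\Big(\bar w+\frac w{p(\delta)^2}\Big)dx .$$

Let $\bar\beta=\limsup_T\frac1{NT}\sum_n\int_0^T\beta_n\,dt$. Combining the last inequality with (14) and (16) yields

$$\kappa\le\bar\beta\le J(\mathbf s)+\delta+\omega(\delta)+A+H_1\eta_L+C_\delta\Big[H_1(1-\rho)+\frac1{\log H_1}\Big],\tag{18}$$

where $C_\delta$ depends only on $\delta$ and $p$. Let $L\to\infty$, so that $A\to0$ and $\eta_L\to0$. Then let $\rho\uparrow1$, $H_1\to\infty$ and $\delta\to0$, in that order. This gives $\lim_{\rho\uparrow1}V\ge\kappa$. ∎

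The proof also determines the local shape of every asymptotically optimal trajectory.

**Corollary VI.2.** *Let $\hat p>0$ and let the field be uniform. Consider any sequence of problems and trajectories with $L\to\infty$, $N/L^2\to0$, $\rho\uparrow1$ and $J(\mathbf s)\to\kappa$. Then the long-run average of $1-|s_n(t+1)-s_n(t)|$, over time and agents, tends to zero.*

**Proof.** Inequality (18) gives $\bar\beta\to\kappa$. If $|s_n(t+1)-s_n(t)|\le1-2\varepsilon$, then $|s_n(t+u)-s_n(t)|\le\min(u,1-\varepsilon)$ for $0\le u\le1$. Hence
$$\beta_n(t)-\kappa\ge\int_{1-\varepsilon}^1[p(1-\varepsilon)-p(u)]\,du>0 .$$
Since $\beta_n\ge\kappa$ always, the fraction of such times tends to zero for each $\varepsilon>0$. ∎

Near full load, then, optimal agents must move almost straight and at almost full speed on the scale of their sensing range.

**Remark 3.** Theorem VI.1 covers $p(d)=(1-d/r)_+^{b}$ for every $b>3/2$, with optimal value $Br/(b+1)$. Indeed, the planar Fourier transform of $(1-|x|)_+^{3/2}$ is nonnegative [15], and $(1-d)_+^b$ is a positive multiple of $\int_0^1(u-d)_+^{3/2}(1-u)^{b-5/2}\,du$. At any fixed frequency, the terms with small $u$ have a strictly positive transform.

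## VII. Numerical Results

We now evaluate the constants for the linear decay model $p(d)=(1-d)_+$ of [1]; its normalization constant can be absorbed into $B$. Here $I=\pi/3$, $\bar q=\pi/6$ and $q(0)=1$. The Fourier transform changes sign, so Theorem VI.1 does not apply. All numbers below are bounds on explicit expressions and involve no simulation.

**Proposition VII.1.** *For linear decay, $V_\parallel(a)\le2V_0(a)$ for every profile with $\rho<1$. For a uniform field with $\rho\le3/\pi\approx0.955$,*
$$V_\parallel\le\tfrac{1+\sqrt2}{2}\,V_0<1.21\,V_0 .$$

**Proof.** We first show that $\mu\ge1$. By symmetry it suffices to prove $q(y)+q(1-y)\ge1$ for $0\le y\le\frac12$. We have
$$-q'(y)=2y\operatorname{arcosh}(1/y)\le2y\log(2/y)\le2.082\sqrt y,$$
so $1-q(y)\le1.39\,y^{3/2}$. Integrating the inequality $1-\sqrt z\ge\frac12(1-z)+\frac18(1-z)^2$, valid on $[0,1]$, gives
$$q(1-y)\ge\tfrac23(2-y)^{3/2}\Big(1+\frac{y(2-y)}5\Big)y^{3/2}.$$
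The coefficient of $y^{3/2}$ decreases on $[0,\frac12]$ and exceeds $1.40$ at $y=\frac12$. Hence $\mu\ge1$.

Lemma V.2(i) therefore applies for all $m\le\frac12$. Taking $a\equiv2m$ in (4) proves the second claim. It remains to verify (12) with $C=2$ for $\frac12\le m\le\frac\pi6$.

In terms of the Bessel function $J_0$,

$$\hat p(\xi)=\frac{2\pi}{\xi^3}\Big(\int_0^\xi J_0-\xi J_0(\xi)\Big)=2\pi\sum_{j\ge0}\frac{(-1)^j(\xi/2)^{2j}}{(j!)^2(2j+2)(2j+3)} .$$

The series gives $0.466\le\hat q_1\le0.467$ and $-0.016\le\hat q_2\le-0.015$. The standard bounds $0\le\int_0^\xi J_0\le\frac32$ and $|J_0(\xi)|\le\sqrt{2/(\pi\xi)}$ give

$$|\hat q_k|\le\frac2{\pi^2}\Big(\frac32k^{-3}+\sqrt2\,k^{-5/2}\Big).\tag{19}$$

Using (19) for $k\ge3$, we obtain the following upper bounds, whose sum is $0.3131$.

| $k$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\lvert\hat q_k\rvert/d_k\le$ | 0.2423 | 0.0156 | 0.0215 | 0.0078 | 0.0171 | 0.0024 | 0.0050 | 0.0014 |

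For $k\ge9$, (19) gives $|\hat q_k|\le0.388\,k^{-5/2}$. For even $n$ we have $\sum_{k>n/2}k^{-5}\le4/(n+1)^4$. By the Cauchy–Schwarz inequality and (11), the block $n/2<k\le n$ contributes at most $1.056\,n/(n+1)^2$ to $\Gamma$. The blocks $n=16,32,\dots$ together contribute less than $0.125$. Thus $\Gamma<0.44$ and $1+2\Gamma/\bar q<2.681$.

For the lower bound, $2m\psi(m)$ is the mean of $\min(\tilde q,\lambda)^2$. Since $q\le1$, we have $q^2-\min(q,\lambda)^2\le2[q-\min(q,\lambda)]$. Parseval's identity now gives, on $[\frac12,\frac\pi6]$,

$$2m\psi(m)\ge\bar q^2+\tfrac12\hat q_1^2-2(\bar q-m)\ge0.3355+2\big(m-\tfrac12\big)\ge1.341\,m^2 .$$

The cost in Lemma V.2(ii) is therefore at most $(2.681/1.341)\,\psi(m)<2\psi(m)$. ∎

In the original units, Theorem V.3 now shows that the limiting optimal cost for linear decay is below $0.71\,Br$ for every profile and every load below capacity. For $p(d)=(1-d/r)_+^2$, Theorem VI.1 gives the exact full-load value $Br/3$.

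## VIII. Conclusion

In large 2D mission spaces, the optimal cost of persistent monitoring is governed by one concave function of the sensing model, whatever the number of agents. Straight lanes are within a constant factor of the global optimum at every load, and the cost stays bounded up to capacity. They are asymptotically optimal at light load and, for sensing models with a positive Fourier transform, at full load as well.

These results concern slowly varying growth rates and teams whose sensors cover a vanishing fraction of the space. The upper bounds take the large-space limit before the full-load limit. We have not found $\Lambda$ in closed form at intermediate loads, nor the exact full-load value for linear decay. Whether curved paths strictly outperform lanes in those cases remains open.
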